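\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem*{theorem}{Main Result}
\newtheorem{result}{Result}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Bin}{\operatorname{Bin}}

\title{The Lattice Model of a Random Neural Network at Every Width, and Its Dimension at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schoenholz, Pennington and Sohl-Dickstein mapped the pre-activations of a random neural network onto a lattice model, assuming that the width $N$ is much larger than the number $M$ of inputs. Without this assumption there is still an exact lattice model, but its spins are confined to random subspaces of $\R^M$. We determine the dimension of these subspaces for rectified linear networks, simultaneously at all depths and for datasets that may be far larger than the width. For separated inputs and no biases, the dimension in layer $l\ge2$ is $\min\{M,N\Phi(3\pi\sqrt{\log M}/l)\}$ to leading order, where $\Phi$ is the normal distribution function. This holds until $l$ is exponential in $N$, after which the dimension decays along an explicit entropy curve. In the ordered phase with biases, the first crossover moves to depth of order $\log\log M$. As a consequence we replace the hypothesis $N\gg M$ by a sharp threshold, which rises with depth from $M$ to $2M$ and then diverges. Below the threshold no model with a Lebesgue density approximates the network in total variation.
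\end{abstract}

\section{Introduction}

Deep networks are routinely applied to datasets with many more examples than there are neurons in a layer. Much of their theory concerns the opposite situation, in which the dataset is fixed and the width diverges. One reason is that the covariance between the signals due to different inputs becomes singular once the dataset outgrows the layer.

Random networks are a natural place to study this difficulty. \citet{poole2016} developed their mean field theory; \citet{lee2018} and \citet{matthews2018} identified their Gaussian process limit; and \citet{hanin2024} computed corrections in the inverse width. Our starting point is the main result of \citet{sps2017}, who wrote the joint distribution of all pre-activations as a lattice model with one site per layer. Its energy contains the inverse of an $M\times M$ covariance matrix at each site, and they assume $N\gg M$ in order to treat these matrices as invertible. Recent work at large $M$ instead integrates against singular measures \citep{baglioni2026}.

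Several results bear on the rank of these matrices. \citet{nguyen2021} proved full rank for rectified linear networks of fixed depth on random data, at width $M$ times logarithmic factors; \citet{fan2020} found limiting spectra at fixed depth for nearly orthogonal data; \citet{daneshmand2020} studied the collapse of a soft version of the rank; and \citet{rister2020} bounded the probability that a deep network dies altogether. Closest to this paper, \citet{becchetti2026} improved on \citet{drago2026} by showing that a single layer of width $O(M/\theta)$ has full rank on inputs separated by an angle $\theta$. None of these works determines the rank as the depth grows.

In this paper we state the lattice model with no restriction on the width, and we show that the formula of \citet{sps2017} is exactly its absolutely continuous part. This step is elementary. Our principal contribution is to find the dimension of the spin space at every depth of a rectified linear network, including when the covariances are singular throughout the network. This tells us when the original formula is accurate, with the sharp constant. The main new tool is an anti-concentration inequality for sums of rectified Gaussian variables that are both strongly correlated and linearly dependent.

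\section{Background}

We recall two standard facts. First, let $\bm\Sigma$ be a positive semidefinite matrix with range $V$ and rank $r$. The law $\mathcal N(0,\bm\Sigma)$ is carried by $V$, and its density with respect to Lebesgue measure on $V$ is
\begin{equation}\label{eq:gauss}
(2\pi)^{-r/2}\exp\left[-\tfrac12\left(\bm z^T\bm\Sigma^+\bm z+\log|\bm\Sigma|_+\right)\right].
\end{equation}
Here $\bm\Sigma^+$ is the pseudo-inverse and $|\bm\Sigma|_+$ is the product of the nonzero eigenvalues.

Second, let $\phi(z)=\max(0,z)$ and let $z,z'$ be standard Gaussians with correlation $c$. Then \citep{cho2009}
\begin{equation}\label{eq:psi}
2\,\E\,\phi(z)\phi(z')=\psi(c):=\frac{\sqrt{1-c^2}+(\pi-\arccos c)\,c}{\pi}.
\end{equation}
Iterating $\psi$ drives correlations to one, with $1-c\sim9\pi^2/(2l^2)$ after $l$ steps \citep{hayou2019}. A neuron deep in the network therefore tends to be on for all inputs or off for all inputs.

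We also use the inequalities of Bernstein, Hoeffding, Slepian and Sudakov--Fernique, and the fact that a maximum of jointly Gaussian variables has variance at most the largest of their variances \citep{blm2013,vershynin2018}.

\section{An Exact Correspondence At Every Width}

Take inputs $x_1,\dots,x_M\in\R^{N_0}$ with $M\ge2$, a Borel activation $\phi$, and pre-activations
\[
z^0_i=W^0x_i+b^0,\qquad z^l_i=W^l\phi(z^{l-1}_i)+b^l\in\R^{N_{l+1}}\quad(1\le l\le L).
\]
Under the prior $P_0$ all parameters are independent, with $W^l_{\alpha\beta}\sim\mathcal N(0,\sigma_w^2/N_l)$ and $b^l_\alpha\sim\mathcal N(0,\sigma_b^2)$, where $\sigma_w>0$ and $\sigma_b\ge0$. Let the data loss $\mathcal L_D$ be a finite nonnegative Borel function of $z^L$, and let $J_D\ge0$. The ensemble of \citet{sps2017} is $dP\propto e^{-J_D\mathcal L_D/2}\,dP_0$.

The spin $\bm z^l_\alpha\in\R^M$ lists the values of neuron $\alpha$ on the $M$ inputs. With $\bm1$ the vector of ones, set
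\[
\bm\Sigma^0_{ij}=\frac{\sigma_w^2}{N_0}\,x_i\cdot x_j+\sigma_b^2,\qquad
\bm\Sigma^l=\frac{\sigma_w^2}{N_l}\sum_\alpha\phi(\bm z^{l-1}_\alpha)\phi(\bm z^{l-1}_\alpha)^T+\sigma_b^2\bm1\bm1^T .
\]
We call $V^l=\operatorname{range}\bm\Sigma^l$ the \emph{spin space} at site $l$, and write $r_l=\dim V^l$. Let $[dz]_V$ be the iterated measure in which, given the earlier sites, each $\bm z^l_\alpha$ is integrated against $(2\pi)^{-r_l/2}$ times Lebesgue measure on $V^l$.

We call the dataset \emph{separated} if
\begin{equation}\label{eq:sep}
\bm\Sigma^0_{ii}=q_0,\qquad|\bm\Sigma^0_{ij}|\le\rho\,q_0\quad(i\ne j),
\end{equation}
for constants $q_0>0$ and $0\le\rho<1$. The inputs need not be linearly independent, and $N_0$ may be as small as a constant times $\log M$. Finally, let
\[
I(x)=\log2+x\log x+(1-x)\log(1-x).
\]
For $0\le s\le\log2$ let $h(s)\in[0,\frac12]$ solve $I(h)=s$, and put $h(s)=0$ for larger $s$.

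\begin{theorem}
\textup{(a)} For every dataset, activation, depth, choice of widths and $J_D$, the pre-activations have law $Q^{-1}e^{-H}[dz]_V$, where $Q$ normalizes and
\begin{equation}\label{eq:energy}
H=\frac{J_D}2\mathcal L_D(z^L)+\frac12\sum_{l=0}^L\sum_\alpha\left((\bm z^l_\alpha)^T(\bm\Sigma^l)^+\bm z^l_\alpha+\log|\bm\Sigma^l|_+\right).
\end{equation}
The restriction of this law to $\{r_0=\dots=r_L=M\}$ is its absolutely continuous part. The remainder, whose mass we denote by $\Delta$, is singular.

\textup{(b)} Suppose that $\bm\Sigma^0$ is invertible and that every level set of $\phi$ has measure zero. Then $\Delta=0$ if $N_l\ge M-1_{\{\sigma_b>0\}}$ for all $1\le l\le L$, and $\Delta=1$ otherwise.

\textup{(c)} Let $\phi(z)=\max(0,z)$, $J_D=0$, and $N_l=N$ for all $l\ge1$. Fix $\sigma_w,\sigma_b,q_0,\rho$, with either $\sigma_b=0$ (the bias-free case) or $\sigma_b>0$ and $\sigma_w^2<2$ (the ordered case). Define
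\begin{equation}\label{eq:profile}
p_l^\pm=\Phi\!\left(\gamma_l^\pm\sqrt{\log M}\right)+h\!\left(\frac{\log l}N\right)-\frac12,\qquad
\gamma_l^\pm=\begin{cases}3\pi/l&\text{bias-free,}\\ c_\pm(\sigma_w^2/2)^{l/2}&\text{ordered,}\end{cases}
\end{equation}
for suitable constants $0<c_-\le c_+$ depending only on the fixed parameters. Let $N\to\infty$ along any sequence of separated datasets with $M\le\exp(N^{o(1)})$. Then for every $\epsilon>0$, with probability tending to one,
\begin{equation}\label{eq:law}
\min\{M,N(p_l^--\epsilon)\}\;\le\;r_l\;\le\;\min\{M,N(p_l^++\epsilon)\}\qquad\text{for all }l\ge2 .
\end{equation}
If $\bm\Sigma^0$ is invertible, eq.~\eqref{eq:law} includes $l=1$.
\end{theorem}

The proof is in the appendix. Part (c) places no bound on the depth, since at $J_D=0$ the chain of layers can be continued indefinitely.

When all the ranks equal $M$, eq.~\eqref{eq:energy} is the energy of \citet{sps2017}, with the determinant counted once per neuron as in their single-input formula. By part (a), $\Delta$ is the total variation distance from the network to the set of all laws with a Lebesgue density. If $\Delta<1$, their model, once normalized, attains this distance. Thus $\Delta$ is exactly the error in their formula.

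Part (a) rests on the familiar conditional Gaussianity of the layers \citep{lee2018,matthews2018}. Part (b), which covers linear, $\tanh$ and leaky rectified networks, is a genericity argument of the kind used by \citet{huang2006}. We claim no new idea for either. Part (c) is, to our knowledge, new.

\section{Rectified Linear Stochastic Neural Networks}

We now read off the consequences of eq.~\eqref{eq:law}. In the bias-free case $p_l^+=p_l^-$, and the dimension passes through four regimes:
\begin{center}
\begin{tabular}{ll}
depth & $r_l$, up to $o(N)$\\\hline
$2\le l\ll\sqrt{\log M}$ & $\min\{M,N\}$\\
$l=t\sqrt{\log M}$ & $\min\{M,N\Phi(3\pi/t)\}$\\
$\sqrt{\log M}\ll l\le e^{o(N)}$ & $\min\{M,N/2\}$\\
$l=e^{sN}$ & $\min\{M,Nh(s)\}$
\end{tabular}
\end{center}
The profile depends on the dataset only through its size. In particular, the rank survives exponentially long after the correlations have approached one.

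The ordered case is the one in which \citet{sps2017} carry out their saddle point analysis. There the fall from $\min\{M,N\}$ to $\min\{M,N/2\}$ takes place within $O(1)$ layers of $\log\log M/\log(2/\sigma_w^2)$. The two bounds in eq.~\eqref{eq:law} agree to leading order outside that window.

We can now replace the hypothesis $N\gg M$ by a sharp one.

\begin{corollary}\label{cor:threshold}
Let $\phi(z)=\max(0,z)$, $N_l=N$ for $l\ge1$, $L\ge1$, and let $\bm\Sigma^0$ be invertible. For all $\sigma_w$, $\sigma_b$ and $J_D$,
\begin{equation}\label{eq:finite}
0<\Delta\le e^{\E_0[J_D\mathcal L_D]/2}\;L\;P\big(\Bin(N,\tfrac12)<M\big).
\end{equation}
In the setting of part (c), for any sequence of depths $L$ and any fixed $\epsilon>0$,
\[
\Delta\to0\ \text{ if }\ M/N\le p_L^--\epsilon,\qquad\quad
\Delta\to1\ \text{ if }\ M/N\ge p_L^++\epsilon .
\]
\end{corollary}

Thus the full-rank formula is never exact for rectified linear networks on two or more inputs. For bias-free networks of subexponential depth on separated, independent inputs, it becomes accurate precisely at width $(1+o(1))M/\Phi(3\pi\sqrt{\log M}/L)$.

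Let us indicate why eq.~\eqref{eq:law} holds. At moderate depth, $p_l^\pm$ bracket the probability that a neuron is on for at least one input, which gives the upper bound. The difficulty is to show that nearly every such neuron adds a dimension, although the signals it receives may obey $M-N$ or more linear relations. We prove that a neuron taking both signs on the dataset is typically very near its kink on many inputs (Result~\ref{res:crowd}). We then prove that such a neuron rarely satisfies a prescribed linear relation (Result~\ref{res:anti}). A reflection symmetry handles the neurons of constant sign. Beyond depth $N^3$, with high probability no neuron ever takes both signs again (Result~\ref{res:freeze}). Lost dimensions then cannot be regained, and the rank follows the smallest number of active neurons seen so far.

\section{Discussion}

We have seen that the correspondence between random networks and lattice models needs no assumption on the width, provided that the spin space is itself treated as random. For rectified linear networks its dimension obeys a deterministic law with two widely separated depth scales.

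Several questions remain. Part (c) concerns the prior, and for $J_D>0$ we have only parts (a) and (b) and eq.~\eqref{eq:finite}. We have not treated $\sigma_w^2\ge2$ with biases, where the mean field variance diverges. Inside the crossover window of the ordered case we only bracket the dimension. It would also be interesting to find the corresponding law for saturating activations such as the hard $\tanh$.

\section{Appendix}

\subsection{Proof of the Correspondence}

We repeatedly use the fact that $V^{l+1}$ is spanned by the vectors $\phi(\bm z^l_\alpha)$, together with $\bm1$ if $\sigma_b>0$. By the \emph{past} of site $l$ we mean $z^0,\dots,z^{l-1}$.

\begin{result}\label{res:exact}
Parts (a) and (b) of the Main Result hold.
\end{result}
\begin{proof}
Under $P_0$, given the past, the spins $\bm z^l_\alpha$ are linear images of independent rows of $(W^l,b^l)$. They are therefore independent with law $\mathcal N(0,\bm\Sigma^l)$. Multiplying the densities \eqref{eq:gauss} and the factor $e^{-J_D\mathcal L_D/2}$ gives eq.~\eqref{eq:energy}. Where all the ranks equal $M$, the measure $[dz]_V$ is a multiple of Lebesgue measure. The rest of the law is carried by $\bigcup_l\{r_l<M,\ \bm z^l_1\in V^l\}$. This set is Lebesgue null by Fubini's theorem, because $V^l$ depends only on the past. This proves (a).

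The measures $P$ and $P_0$ have the same null sets, so for (b) we work under $P_0$. Suppose that $\bm\Sigma^l$ is invertible, and let $a\in\R^M$ have $a_i\ne0$. Given the other coordinates of $\bm z^l_\alpha$, its $i$th coordinate has a density, and the equation $a\cdot\phi(\bm z^l_\alpha)=0$ confines it to a level set of $\phi$. Hence $\phi(\bm z^l_\alpha)$ almost surely avoids any given proper subspace. Revealing the neurons one at a time gives $r_{l+1}=\min\{M,N_{l+1}+1_{\{\sigma_b>0\}}\}$, and (b) follows by induction.
\end{proof}

From now on $\phi(z)=\max(0,z)$, the width is $N$, and $J_D=0$ unless stated otherwise.

\begin{result}\label{res:half}
Condition on the past of site $l$. Every subspace $U$ with $\dim U<r_l$ satisfies $P(\phi(\bm z^l_\alpha)\notin U)\ge\frac12$. Consequently, for every real $x$,
\[
P\big(r_{l+1}<\min\{r_l,x\}\big)\le P\big(\Bin(N,\tfrac12)<x\big).
\]
\end{result}
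\begin{proof}
Almost surely $\bm z=\bm z^l_\alpha$ lies outside $U$. Since $\bm z=\phi(\bm z)-\phi(-\bm z)$, at least one of $\phi(\bm z)$ and $\phi(-\bm z)$ lies outside $U$, and these two vectors have the same law. Now reveal the neurons in turn. While their span has dimension below $r_l$, each new neuron enlarges it with conditional probability at least $\frac12$.
\end{proof}

\subsection{Theoretical Results on Sums of Rectified Gaussians}

In this subsection $g$ is a standard Gaussian vector, $u_1,\dots,u_k$ are unit vectors, and $z_i=\langle g,u_i\rangle$. Our first result is an inequality of Littlewood--Offord type. \citet{becchetti2026} cross one hyperplane $u_i^\perp$ to show that a linear relation fails with probability bounded below. We need it to fail with probability close to one, and so we construct many crossings with disjoint images.

\begin{result}\label{res:anti}
Let $\Lambda\ge3$ and $k\le e^\Lambda$, and suppose that
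\begin{equation}\label{eq:re}
\Big|\sum_i\lambda_iu_i\Big|\ge\Lambda^{-4}\|\lambda\|_\infty\qquad\text{whenever }\|\lambda\|_1\le2\Lambda^2\|\lambda\|_\infty .
\end{equation}
Let $\mathcal C$ be the event that at least $\Lambda^2$ indices have $|z_i|\le\Lambda^{-5}$. If $a_1,\dots,a_k$ are all nonzero, then
\[
P\Big(\mathcal C\cap\Big\{\sum_ia_i\phi(z_i)=0\Big\}\Big)\le K/\Lambda
\]
for a universal constant $K$.
\end{result}
\begin{proof}
Put $m=\lceil\Lambda^2\rceil$. We may assume $k\ge m$. Eq.~\eqref{eq:re} has two consequences.

First, any set of at most $m+1$ of the $u_i$ is linearly independent. Let $A(g)=\{i:z_i>0\}$, and let $Z$ be the set of $g$ such that all $z_i\ne0$ and $\sum_{i\in A(g)}a_iu_i=0$. We have $\sum_ia_i\phi(z_i)=\langle g,\sum_{i\in A(g)}a_iu_i\rangle$, and $A(g)$ takes finitely many values. So $Z$ agrees with $\{\sum_ia_i\phi(z_i)=0\}$ up to a null set. Subtracting two relations shows that
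\begin{equation}\label{eq:code}
g,g'\in Z\ \text{ and }\ |A(g)\,\triangle\,A(g')|\le m+1\quad\Longrightarrow\quad A(g)=A(g').
\end{equation}

Second, $u_i$ is at distance at least $\Lambda^{-4}$ from the convex set $\{\sum_{j\ne i}\lambda_ju_j:\|\lambda\|_1\le8\}$. Hence some unit vector $n_i$ satisfies $\langle n_i,u_i\rangle\ge8\max_{j\ne i}|\langle n_i,u_j\rangle|+\Lambda^{-4}$. The vector $v_i=n_i/\langle n_i,u_i\rangle$ then has
\[
\langle v_i,u_i\rangle=1,\qquad|\langle v_i,u_j\rangle|\le\tfrac18\quad(j\ne i),\qquad|v_i|\le\Lambda^4 .
\]

Let $d(g)$ be the $m$th smallest of the $|z_i|$, so that $\mathcal C=\{d\le\Lambda^{-5}\}$. For $0<t\le\Lambda^{-5}$ define
\[
E_t=\big\{g\in Z:\ t/2<d(g)\le t,\ \max_i|\langle g,v_i\rangle|\le\Lambda^5\big\}.
\]
For $g\in E_t$ and each $i$ with $|z_i|\le t$, put $T(g,i)=g-2t\operatorname{sgn}(z_i)\,v_i$.

We claim that $T$ is injective. Suppose that $T(g,i)=T(g',i')=y$. For $j\notin\{i,i'\}$ we have $|z_j(g)-z_j(g')|\le t/2$. At most $m-1$ indices have $|z_j(g)|\le t/2$. Thus $A(g)$ and $A(g')$ differ in at most $m+1$ places, and by eq.~\eqref{eq:code} they coincide. Now $z_i(y)$ has modulus at least $t$ and sign opposite to $z_i(g)$. If $i'\ne i$, then $|z_i(g')-z_i(y)|\le t/4$, so $z_i(g')$ and $z_i(g)$ have opposite signs, which is impossible. Hence $i'=i$. The two translations are then equal, and $g=g'$.

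Each map $T(\cdot,i)$ is piecewise a translation. The Gaussian density at $T(g,i)$ is at least $\exp(-2t\Lambda^5-2t^2\Lambda^8)\ge e^{-4}$ times the density at $g$. Every $g\in E_t$ has at least $m$ admissible indices, so injectivity gives $e^{-4}m\,P(E_t)\le1$.

We sum this bound over $t=2^{-j}\Lambda^{-5}$ for $0\le j\le\lceil3\Lambda\rceil$, which contributes $O(1/\Lambda)$. On the rest of $\mathcal C\cap Z$, either some $|z_i|\le e^{-2\Lambda}$ or some $|\langle g,v_i\rangle|>\Lambda^5$. These events have total probability at most $ke^{-2\Lambda}+2ke^{-\Lambda^2/2}=O(1/\Lambda)$.
\end{proof}

Next we bound the probability of $\mathcal C$ from below. Let $G(x)$ be the expected maximum of $\lceil x\rceil$ independent standard Gaussians, so that $G(x)\sim\sqrt{2\log x}$.

\begin{result}\label{res:select}
Let $X_i=m_i+\langle g,y_i\rangle$ for $1\le i\le n$. Suppose that $|y_i|\le\sigma$, that $|y_i-y_j|\ge d$ for $i\ne j$, and that $|m_i|\le d\,G(n/2)/\sqrt2$. Then $\E\min_i|X_i|\le2\sigma$.
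\end{result}
\begin{proof}
Changing all signs if necessary, we keep $\lceil n/2\rceil$ indices with $m_i\le0$, ordered so that $m_1\ge m_2\ge\cdots$. Let $\mu_j=\E\max_{i\le j}X_i$. Then $\mu_1\le0$. The last $\mu_j$ is nonnegative, by the Sudakov--Fernique comparison with independent Gaussians of variance $d^2/2$. Moreover
\[
0\le\mu_j-\mu_{j-1}\le\E(X_j-X_1)_+\le\E\langle g,y_j-y_1\rangle_+\le\sigma .
\]
So $|\mu_j|\le\sigma$ for some $j$. The corresponding maximum has variance at most $\sigma^2$, and it equals one of the $X_i$.
\end{proof}

\begin{result}\label{res:crowd}
Fix $A,B\ge1$ and let $k\to\infty$. Suppose that $0<\eta\le1-\langle u_i,u_j\rangle\le A\eta$ for all $i\ne j$, and put $w=\sqrt{2\eta\log k}$. With probability at least $2\Phi(w)-1-o(1)$, at least $(\log k)^B$ indices satisfy $|z_i|\le(\log k)^{-B}$. The error is uniform in $\eta$ and the $u_i$.
\end{result}
\begin{proof}
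Write $\nu=\log k$ and fix $\delta\in(0,1)$. Passing to subsequences, we may assume that $\eta$ is bounded below or that $\eta\to0$.

In the first case put $m_i=0$, $y_i=u_i$, $\sigma=1$ and $d^2=2\eta$. In the second case we condition on a value of $z_k$ with $|z_k|\le(1-\delta)w$. By concavity of $\Phi$ on $[0,\infty)$, such values have probability at least $2\Phi(w)-1-\delta$. We put $m_i=\langle u_i,u_k\rangle z_k$ and $y_i=u_i-\langle u_i,u_k\rangle u_k$, and we may take $\sigma^2=2A\eta$ and $d^2=2\eta-A^2\eta^2$.

In both cases $(z_i)_{i<k}$ now has the law of $(m_i+\langle g,y_i\rangle)_{i<k}$, where for large $k$
\[
|y_i|\le\sigma\le1,\qquad|y_i-y_j|\ge d,\qquad\sigma=O(d),\qquad|m_i|\le(1-\delta/2)\,d\sqrt\nu .
\]
Since $\delta$ is arbitrary, it suffices to show that under these conditions the conclusion has probability $1-o(1)$.

Let $J=\lceil4B\rceil+1$, let $\tau_j=\nu^{-j/4}$ for $1\le j\le J$, and let $\tau_0=(1-\sum_{j\ge1}\tau_j^2)^{1/2}$. Write $g=\sum_{j=0}^J\tau_jg^j$ with independent standard Gaussian vectors $g^j$, and put
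\[
X^j_i=m_i+\sum_{j'\le j}\tau_{j'}\langle g^{j'},y_i\rangle .
\]
Let $n=\lceil\exp(\nu^{3/4})\rceil$ and $n_0=\lfloor(k-1)/n^{J+1}\rfloor$, so that $\log n_0\sim\nu$. We say that a block of $n_0n^j$ indices \emph{succeeds at stage $j$} if it contains an $i$ with $|X^j_i|\le\sigma\tau_j\nu^{1/16}$. We show by induction on $j$ that each fixed block succeeds with probability $1-o(1)$, uniformly in the block.

For $j=0$ we have $\tau_0d\,G(n_0/2)/\sqrt2\sim d\sqrt\nu$. So Result~\ref{res:select} applies, and Markov's inequality gives the claim.

For $j\ge1$, split the block into $n$ equal parts. The expected fraction of parts that fail at stage $j-1$ is $o(1)$, so with probability $1-o(1)$ at least half succeed. Condition on $g^0,\dots,g^{j-1}$ and choose one witnessing index from each successful part. These indices satisfy $|X_i^{j-1}|\le\sigma\tau_j\nu^{5/16}$, whereas
\[
\tau_jd\,G(n/4)/\sqrt2\sim\tau_jd\,\nu^{3/8}.
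\]
So Result~\ref{res:select} applies with means $X^{j-1}_i$ and vectors $\tau_jy_i$. It bounds the conditional mean of $\min_i|X^j_i|$ by $2\sigma\tau_j$, and Markov's inequality completes the induction.

There are $n$ disjoint blocks of size $n_0n^J$, and with probability $1-o(1)$ at least half of them succeed at stage $J$. This gives $n/2\ge\nu^B$ indices with $|z_i|\le\nu^{-J/4+1/16}\le\nu^{-B}$.
\end{proof}

\subsection{Theoretical Results on Rectified Linear Stochastic Networks}

We now work in the setting of part (c), with $N$ large. Constants depend only on $\sigma_w,\sigma_b,q_0,\rho$, and $c$ denotes a positive constant that may change between uses. Put
\[
\Lambda=\log(MN),\qquad\text{so that }\Lambda\to\infty\text{ and }\Lambda=N^{o(1)}.
\]
Let $C^l$ be the correlation matrix of $\bm\Sigma^l$, and let $\eta^l_{ij}=1-C^l_{ij}$.

We first record the mean field recursion. Let $\chi=\sigma_w^2/2$, $q_{l+1}=\chi q_l+\sigma_b^2$, and $\chi_l=\chi q_l/q_{l+1}\in[c,1]$. Let $F(\eta)=1-\psi(1-\eta)$ on $[0,2]$. Since $F'(\eta)=1-\arccos(1-\eta)/\pi$, the function $F$ is increasing and $1$-Lipschitz, and
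\begin{equation}\label{eq:F}
F(\eta)\le\eta-\tfrac{2\sqrt2}{3\pi}\eta^{3/2},\qquad F(\eta)=\eta-\tfrac{2\sqrt2}{3\pi}\eta^{3/2}+O(\eta^{5/2}).
\end{equation}
Define two sequences decreasing to zero by $\eta^\pm_0=1\pm\rho$ and $\eta^\pm_{l+1}=\chi_lF(\eta^\pm_l)$.

In the bias-free case $\chi_l=1$, and the increments of $(\eta_l^\pm)^{-1/2}$ tend to $\sqrt2/(3\pi)$. In the ordered case $\prod_{j<l}\chi_j=\chi^lq_0/q_l\asymp\chi^l$. Hence $\eta_l^\pm=O(\chi^l)$, and so $\prod_jF(\eta^\pm_j)/\eta^\pm_j$ has a positive limit. Therefore
\begin{equation}\label{eq:rates}
\eta_l^\pm\sim\frac{9\pi^2}{2l^2}\quad\text{(bias-free)},\qquad\quad\eta_l^\pm\asymp\chi^l\quad\text{(ordered)}.
\end{equation}
In the ordered case we choose $c_\pm$ so that $\gamma_l^-\le(2\eta^-_{l-1})^{1/2}$ and $(2\eta^+_{l-1})^{1/2}\le\gamma_l^+$ for all $l\ge1$.

Let $l_1$ be the first $l$ with $\eta_l^+\le\Lambda^{-2}$. By eq.~\eqref{eq:rates}, the ratio $\eta_l^+/\eta_l^-$ is bounded, $l_1=O(\Lambda)$, and $\eta^-_l\ge c\Lambda^{-2}$ for $l\le l_1$.

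\begin{result}\label{res:kernel}
There are decreasing events $\mathcal G_l$, each determined by the past of site $l$, with $P(\mathcal G_{N^3})\to1$. On $\mathcal G_l$ all $\bm\Sigma^l_{ii}$ are positive, and the following hold uniformly in $l$ and $i\ne j$.
\begin{enumerate}
\item[(i)] If $l\le l_1$, then $(1-o(1))\eta_l^-\le\eta^l_{ij}\le(1+o(1))\eta_l^+$.
\item[(ii)] If $l_1\le l\le N^3$, then $\eta^l_{ij}\le2\Lambda^{-2}$.
\item[(iii)] If $1\le l\le l_1$, then unit vectors with Gram matrix $C^l$ satisfy eq.~\eqref{eq:re}.
\end{enumerate}
\end{result}
\begin{proof}
Let $\mathcal G_l$ be the event that for all $l'<l$ and all $i,j$,
\[
\Big|\frac2N\sum_\alpha\frac{\phi(z^{l'}_{\alpha;i})\,\phi(z^{l'}_{\alpha;j})}{(\bm\Sigma^{l'}_{ii}\bm\Sigma^{l'}_{jj})^{1/2}}-\psi(C^{l'}_{ij})\Big|\le N^{-1/3}.
\]
The case $i=j$ keeps the variances positive, inductively. Given the past, the summands are independent and uniformly subexponential. By eq.~\eqref{eq:psi} and Bernstein's inequality, $\mathcal G_{N^3}$ fails with probability at most $2M^2N^3e^{-cN^{1/3}}\to0$.

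In the ordered case, on $\mathcal G_{l+1}$ we have
\[
|\bm\Sigma^{l+1}_{ii}-q_{l+1}|\le\chi|\bm\Sigma^l_{ii}-q_l|+\chi N^{-1/3}\bm\Sigma^l_{ii}.
\]
Since $\chi<1$, this gives $\bm\Sigma^l_{ii}=q_l+O(N^{-1/3})$ uniformly in $l$. In the bias-free case the variances cancel from the correlations. In both cases, on $\mathcal G_{l+1}$,
\begin{equation}\label{eq:step}
C^{l+1}_{ij}=\chi_l\psi(C^l_{ij})+1-\chi_l+O(N^{-1/3}),
\end{equation}
that is, $\eta^{l+1}_{ij}=\chi_lF(\eta^l_{ij})+O(N^{-1/3})$.

The map $\chi_lF$ is increasing and $1$-Lipschitz. So for $l\le l_1$ the number $\eta^l_{ij}$ lies within $O(l_1N^{-1/3})=o(\Lambda^{-2})$ of $[\eta_l^-,\eta_l^+]$, which proves (i). By eq.~\eqref{eq:F} we have $F(2\Lambda^{-2})\le2\Lambda^{-2}-c\Lambda^{-3}$. Thus eq.~\eqref{eq:step} preserves the bound $2\Lambda^{-2}$, which proves (ii).

For (iii) we use the diagonal dominance of high Hadamard powers, as in \citet{panigrahi2020} and \citet{becchetti2026}. From $\psi''(x)=1/(\pi\sqrt{1-x^2})$ we get
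\[
\psi(x)=\frac1\pi+\frac x2+\sum_{n\ge1}\psi_nx^{2n},\qquad\psi_n\ge cn^{-5/2}.
\]
All Hadamard powers of $C^{l-1}$ are positive semidefinite. The off-diagonal entries of $C^{l-1}$ have modulus at most $1-c\Lambda^{-2}$. For $l=1$ this is eq.~\eqref{eq:sep}, and for $l>1$ it follows from (i) because the entries are nonnegative. For $n\ge\Lambda^4$, the $2n$th Hadamard power therefore has off-diagonal row sums at most $Me^{-c\Lambda^2}\le\frac12$, and so its eigenvalues are at least $\frac12$. It follows that the matrix $(\psi(C^{l-1}_{ij}))$ has eigenvalues at least $c\Lambda^{-6}$. By eq.~\eqref{eq:step},
\[
\lambda^TC^l\lambda\ge c\Lambda^{-6}\|\lambda\|_2^2-O(N^{-1/3})\|\lambda\|_1^2 .
\]
If $\|\lambda\|_1\le2\Lambda^2\|\lambda\|_\infty$, the right side is at least $\Lambda^{-8}\|\lambda\|_\infty^2$.
\end{proof}

We can now bound the probability that a neuron adds a dimension.

\begin{result}\label{res:escape}
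Let $M\ge\sqrt N$ and $1\le l\le l_1$, and put $w_l=(2\eta_l^-\log M)^{1/2}$. Condition on a past in $\mathcal G_l$. Uniformly over $l$, such pasts, and subspaces $U\subset\R^M$ of codimension at least $M/\log N$,
\[
P\big(\phi(\bm z^l_\alpha)\notin U\big)\ge\begin{cases}2\Phi(w_l)-1-o(1)&\text{always,}\\ \Phi(w_l)-o(1)&\text{if }\dim U<r_l .\end{cases}
\]
\end{result}
\begin{proof}
Take a generic $a\in U^\perp$. Its support $S$ contains the support of every vector in $U^\perp$, so $k=|S|\ge M/\log N$. In particular $\log k\sim\log M\asymp\Lambda$. If $\dim U<r_l$, then $V^l\not\subset U$, so $a$ may also be chosen not orthogonal to $V^l$.

Let $f(\bm z)=a\cdot\phi(\bm z)$, which vanishes whenever $\phi(\bm z)\in U$. By homogeneity we may normalize the coordinates to unit variance, absorbing the factors into $a$. Define $\mathcal C$ as in Result~\ref{res:anti}, using the coordinates in $S$. By Result~\ref{res:kernel}(iii) and Result~\ref{res:anti}, we have $P(\mathcal C,f=0)=o(1)$. By Result~\ref{res:kernel}(i) and Result~\ref{res:crowd} with $B=6$, we have $P(\mathcal C)\ge2\Phi(w_l)-1-o(1)$. Here we used that $\Phi((1+o(1))w)=\Phi(w)+o(1)$ uniformly in $w$. This proves the first bound.

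If $a$ is not orthogonal to $V^l$, then $f(\bm z)-f(-\bm z)=a\cdot\bm z\ne0$ almost surely. The event $\mathcal C$ is invariant under $\bm z\to-\bm z$. Hence
\[
P(\mathcal C^c,f=0)\le\tfrac12P(\mathcal C^c)\le1-\Phi(w_l)+o(1),
\]
which proves the second bound.
\end{proof}

At very large depth the mean field recursion is no longer sufficient. We use instead the contraction of angles caused by finite width. \citet{jakub2024} identified this effect by expanding the logarithm of the sine of the angle in powers of $1/N$. We prove a version for a fractional moment that is uniform in the angle.

\begin{result}\label{res:freeze}
With probability tending to one, no spin $\bm z^l_\alpha$ with $l\ge N^3$ has both a positive and a negative coordinate.
\end{result}
\begin{proof}
Fix $i\ne j$. For $l\ge1$ let $\theta_l=\arccos C^l_{ij}\in[0,\pi/2]$, with $\theta_l=0$ if either variance vanishes. Given the past, a neuron has strictly opposite signs at $i$ and $j$ with probability $\theta_l/\pi\le\sin\theta_l$. It suffices to show that
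\begin{equation}\label{eq:angle}
\E\sin\theta_l=O(e^{-cl/N}),
\end{equation}
because $NM^2\sum_{l\ge N^3}e^{-cl/N}\to0$.

In the ordered case let $D_l=\bm\Sigma^l_{ii}+\bm\Sigma^l_{jj}-2\bm\Sigma^l_{ij}$. Since $\psi(x)\ge x$, eq.~\eqref{eq:psi} gives $\E D_{l+1}\le\chi\,\E D_l$. Also $D_l\ge\bm\Sigma^l_{ii}\sin^2\theta_l\ge\sigma_b^2\sin^2\theta_l$. Eq.~\eqref{eq:angle} follows.

In the bias-free case the value $\theta_l=0$ is absorbing, so we condition on a past with $\theta_l=\theta>0$. Up to positive factors, the two activation vectors have coordinates
\[
x_\alpha=\phi(g_\alpha),\qquad y_\alpha=\phi(g_\alpha\cos\theta+g'_\alpha\sin\theta),
\]
with independent standard Gaussians $g_\alpha,g'_\alpha$. Put $\delta_\alpha=(y_\alpha-x_\alpha\cos\theta)/\sin\theta$. Then $|\delta_\alpha|\le|g'_\alpha|$, and $\delta_\alpha\to g'_\alpha1_{\{g_\alpha>0\}}$ almost surely as $\theta\to0$. We use this limit to define $\delta_\alpha$ at $\theta=0$. Let
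\[
T=(X,Y,A,B)=\frac2N\sum_\alpha\big(x_\alpha^2,\ y_\alpha^2,\ \delta_\alpha^2,\ x_\alpha\delta_\alpha\big).
\]
If $X$ or $Y$ vanishes, then $\theta_{l+1}=0$ and we set $R(T)=0$. Otherwise, computing the distance from $y$ to the line through $x$ gives
\[
\left(\frac{\sin\theta_{l+1}}{\sin\theta}\right)^{1/2}=R(T):=\left(\frac{A-B^2/X}{Y}\right)^{1/4}.
\]
The same computation in $L^2$ gives $R(\E T)^4=(1-\psi(\cos\theta)^2)/\sin^2\theta$. Thus $R(\E T)$ is continuous and positive on $[0,\pi/2]$. It equals $1$ at $\theta=0$, where $\E T=(1,1,1,0)$. It is less than $1$ elsewhere, because $\psi(x)>x$ for $x<1$.

It follows that $R$ has bounded derivatives up to third order on a ball of fixed radius about $\E T$, uniformly in $\theta$. The summands of $T$ are uniformly subexponential. So $\E|T-\E T|^3=O(N^{-3/2})$, and $T$ leaves the ball with probability $O(e^{-cN})$. To control $R$ outside the ball, note that $R\le(A/Y)^{1/4}$. On $\{Y>0\}$ the variable $NY/2$ is a mixture of $\chi^2$ variables with at least one degree of freedom, so $\E[Y^{-1/3};Y>0]=O(N^{1/3})$. H\"older's inequality with exponents $\frac43,8,8$ now shows that the outside of the ball contributes $O(e^{-cN})$ to $\E R(T)$.

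Taylor's theorem therefore gives, uniformly in $\theta$,
\[
\E R(T)=R(\E T)+\frac{\Gamma(\theta)}N+O(N^{-3/2}).
\]
Here $\Gamma(\theta)$ is half the Hessian of $R$ at $\E T$, contracted with $N\operatorname{Cov}(T)$. It does not depend on $N$, and it is continuous on $[0,\pi/2]$ by dominated convergence. At $\theta=0$ we have $N\operatorname{Var}A=N\operatorname{Var}Y=5$, $N\operatorname{Cov}(A,Y)=1$ and $N\operatorname{Var}B=2$, so
\[
\Gamma(0)=-\tfrac3{32}\cdot5+\tfrac5{32}\cdot5-\tfrac1{16}\cdot1-\tfrac14\cdot2=-\tfrac14 .
\]
Choose $\theta_*>0$ with $\Gamma\le-\frac15$ on $[0,\theta_*]$. On $[\theta_*,\pi/2]$ we have $R(\E T)\le1-c$. Hence $\E R(T)\le1-1/(8N)$ for all $\theta$, once $N$ is large. Iterating gives
\[
\E\sin\theta_l\le\E\sqrt{\sin\theta_l}\le\big(1-1/(8N)\big)^{l-1},
\]
which is eq.~\eqref{eq:angle}.
\end{proof}

\subsection{Proof of the Main Result}

Parts (a) and (b) are Result~\ref{res:exact}, so it remains to prove part (c) and the corollary.

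\begin{proof}[Proof of part (c)]
Fix $\epsilon\in(0,\frac14)$. It suffices to prove eq.~\eqref{eq:law} with a constant multiple of $\epsilon$ in place of $\epsilon$. We use three estimates, each uniform in $l$.
\begin{itemize}
\item For $l\le N^3$, we have $h(\log l/N)=\frac12-o(1)$.
\item For $l>l_1$, we have $\Phi(\gamma^\pm_l\sqrt{\log M})=\frac12+o(1)$, because $\gamma_l^\pm=O(1/\Lambda)$.
\item For $M\ge\sqrt N$,
\begin{align*}
\Phi\big((2\eta^-_{l-1}\log M)^{1/2}\big)&\ge\Phi\big(\gamma_l^-\sqrt{\log M}\big)-o(1),\\
\Phi\big((2\eta^+_{l-1}\log M)^{1/2}\big)&\le\Phi\big(\gamma_l^+\sqrt{\log M}\big)+o(1).
\end{align*}
\end{itemize}
In the ordered case the last estimate holds by the choice of $c_\pm$. In the bias-free case it follows from eq.~\eqref{eq:rates} for large $l$, while for bounded $l$ all four terms tend to one.

\emph{Lower bound for $l\le l_1+1$.} For $1\le l\le l_1$ put
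\[
d_l=\min\{M,N(\Phi(w_l)-\epsilon)\},\qquad w_l=(2\eta_l^-\log M)^{1/2}.
\]
This sequence is nonincreasing. We show inductively that $r_{l+1}\ge d_l$. Condition on a past in $\mathcal G_l$, and for $l\ge2$ assume that $r_l\ge d_{l-1}$. Reveal the vectors $\phi(\bm z^l_\alpha)$ in turn, and let $U$ be their current span.

Call a value of $\dim U$ below $d_l$ \emph{regular} if $M\ge\sqrt N$ and $M-\dim U\ge M/\log N$. There are only $o(N)$ other values. Indeed, if there are any, then either $M<\sqrt N$, or $M\le2N$ and they number at most $2N/\log N+1$.

At a regular value, the next neuron enlarges $U$ with probability at least $\Phi(w_l)-o(1)$. For $l\ge2$ this is the second bound of Result~\ref{res:escape}, since $\dim U<d_l\le r_l$. For $l=1$ it follows from the first bound, since $w_1\to\infty$.

At the other values the probability is at least a constant $c$. For $l\ge2$ this is Result~\ref{res:half}. For $l=1$ we use the uniform linear anti-concentration lemma of \citet{becchetti2026}: \emph{if unit vectors $u_i$ have pairwise angles in $[\theta,\pi-\theta]$, then $(\phi(\langle g,u_i\rangle))_i$ lies outside any given proper subspace with probability at least $\theta/(4\pi)$.} It applies because the off-diagonal entries of $C^1$ lie in $[0,1-c]$.

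The number of neurons needed to reach dimension at least $d_l$ is therefore dominated by a sum of independent geometric variables. This sum has variance $O(N)$ and mean at most
\[
\frac{d_l+1}{\Phi(w_l)-o(1)}+o(N)\le(1-\epsilon+o(1))N .
\]
By Chebyshev's inequality it exceeds $N$ with probability $O(1/(\epsilon^2N))$. Since $l_1=o(N)$, with probability tending to one we have $r_{l+1}\ge d_l$ for all $1\le l\le l_1$. For $M\ge\sqrt N$ this gives the required bound by the third estimate above. For $M<\sqrt N$ it gives $r_{l+1}=M$.

\emph{Lower bound for $l>l_1+1$.} Put $h_l=h(\log l/N)$ and $x_l=N(h_l-\epsilon)$. If $x_l>0$, then $l\le2^N$, and $I''\ge4$ gives $I(h_l-\epsilon)\ge I(h_l)+2\epsilon^2$. By the Chernoff bound,
\[
\sum_{l\ge1}P\big(\Bin(N,\tfrac12)<x_l\big)\le\sum_{l\le2^N}l^{-1}e^{-2\epsilon^2N}\longrightarrow0 .
\]
So by Result~\ref{res:half}, with probability tending to one, $r_l\ge\min\{r_{l-1},x_l\}$ for all $l\ge1$. The sequence $x_l$ is nonincreasing, and $r_{l_1+1}\ge\min\{M,N(\frac12-\epsilon)\}$. Hence $r_l\ge\min\{M,x_l\}$ for all $l>l_1+1$. In this range $p_l^-=h_l+o(1)$.

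\emph{Upper bound for $l\le N^3$.} We always have $r_l\le M$, which suffices if $M<\sqrt N$. Let $M\ge\sqrt N$. The dimension $r_l$ is at most one more than the number of spins at site $l-1$ with a positive coordinate. Let $\eta=\max_{i,j}\eta^{l-1}_{ij}\le1$, and let $\xi_0,\dots,\xi_M$ be independent standard Gaussians. By Slepian's inequality, a given spin has a positive coordinate with conditional probability at most
\[
P\Big(\sqrt{1-\eta}\,\xi_0+\sqrt\eta\max_{1\le i\le M}\xi_i>0\Big)\le\Phi\big(\sqrt{2\eta\log M}\big)+o(1).
\]
For the last step, if $\eta\ge(\log M)^{-1/2}$ then the right side tends to one. Otherwise we use $\sqrt{1-\eta}\to1$ and $P(\max_i\xi_i>\sqrt{2\log M})\to0$. By Result~\ref{res:kernel}(i) and (ii), on $\mathcal G_{l-1}$ this bound is at most $p_l^++o(1)$. Hoeffding's inequality and a union bound give $r_l\le N(p_l^++\epsilon)$ for all $2\le l\le N^3$, with probability tending to one. In particular $r_{N^3}\le N(\frac12+2\epsilon)$, whatever the size of $M$.

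\emph{Upper bound for $l>N^3$.} At site $l$, take the first input with positive variance and let $B_l$ count the neurons that are positive on it. If there is no such input, put $B_l=0$. Given the past, $B_l$ is $\Bin(N,\frac12)$ or zero.

On the event of Result~\ref{res:freeze}, every $\phi(\bm z^l_\alpha)$ with $l\ge N^3$ equals $\bm z^l_\alpha$ or $0$, and almost surely exactly $B_l$ of them are nonzero. Since $\bm1\in V^l$ when $\sigma_b>0$, we get $V^{l+1}\subset V^l$. Thus
\[
r_{l+1}\le\min\{r_l,\,B_l+1\}\qquad(l\ge N^3).
\]
Fix $s\in(0,\log2]$. We have $I(\min\{h(s)+\epsilon,\frac12\})<s$. By Stirling's formula there is a $\delta>0$ such that, given any past, $B_l\le N(h(s)+\epsilon)$ with probability at least $e^{-(s-\delta)N}$. With probability tending to one, this happens for some $N^3\le l\le e^{sN}-1$. Then $r_l\le N(h(s)+2\epsilon)$ for every $l\ge e^{sN}$. For $s=0$ the same bound holds for every $l\ge N^3$, by the previous step.

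We apply this on a finite grid $0=s_0<\dots<s_n=\log2$, chosen so that $h$ changes by at most $\epsilon$ between neighbors. We obtain $r_l\le N(h_l+3\epsilon)\le N(p_l^++3\epsilon)$ for all $l>N^3$.

\emph{The layer $l=1$.} Suppose that $\bm\Sigma^0$ is invertible. If $M\ge\sqrt N$ then $p_1^\pm\to1$, so the upper bound follows in all cases from $r_1\le\min\{M,N+1\}$. For the lower bound we reveal the neurons as in the first step, with target $\min\{M,N(1-\epsilon)\}$. Result~\ref{res:half} handles the values of $\dim U$ that are not regular, since $r_0=M$.

At a regular value, take $a\in U^\perp$ with support $S$ of size at least $M/\log N$. The spin $\bm z^0_\alpha$ has a density, so almost surely $a\cdot\phi(\bm z^0_\alpha)\ne0$ whenever $\max_{i\in S}z^0_{\alpha;i}>0$. This maximum has variance at most $q_0$. Its mean tends to infinity, by eq.~\eqref{eq:sep} and the Sudakov--Fernique inequality. So the span grows with probability $1-o(1)$, and Chebyshev's inequality applies as before.
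\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
With positive probability every entry of $z^0$ is negative, and then $r_1\le1<M$. Hence $\Delta>0$. For $J_D=0$, the upper bound in eq.~\eqref{eq:finite} follows from Result~\ref{res:half} with $x=M$, by a union bound over the first singular site. For general $J_D$, Jensen's inequality and $\mathcal L_D\ge0$ give $dP/dP_0\le e^{\E_0[J_D\mathcal L_D]/2}$.

The sequence $p_l^-$ is nonincreasing. So if $M/N\le p_L^--\epsilon$, eq.~\eqref{eq:law} gives $r_1=\dots=r_L=M$ with probability tending to one. If $M/N\ge p_L^++\epsilon$, then eq.~\eqref{eq:law} with $\epsilon/2$ gives $r_L<M$ with probability tending to one.
\end{proof}

\end{document}
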